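# A short proof of variance-aware regret for linear MDPs with heavy-tailed rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun (2023) showed that their algorithm VARA has regret $\widetilde{\mathcal O}(d\sqrt{H\mathcal G^*K})$, plus lower-order terms, in linear Markov decision processes with heavy-tailed rewards. Here $d$ is the dimension, $H$ the horizon, $K$ the number of episodes, and $\mathcal G^*$ an instance-dependent variance. We give a short, self-contained proof of this theorem, including its lower-order terms. One elementary supermartingale controls the gradient of the adaptive Huber loss, its curvature, and the transition estimates. The regret bound then follows from one Cauchy–Schwarz inequality under the occupancy measures of the played policies. The only concentration result we import is Ville's inequality. The argument also recovers the guarantees for the bandit algorithm AdaOFUL.

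## 1 Introduction

An agent in reinforcement learning must learn an unknown environment while collecting rewards from it, and regret measures what this learning costs. For large state spaces, a standard model is the linear Markov decision process (MDP), whose mean rewards and transitions are linear in $d$ known features. Jin et al. (2020) gave an efficient algorithm for this model, and He et al. (2022) attained the minimax rate $\widetilde{\mathcal O}(d\sqrt{H^3K})$.

Both results concern bounded rewards. Li and Sun (2023) treated heavy tails with a sequential form of adaptive Huber regression (Sun et al., 2020). Their main result, Theorem 4.1 of that paper, bounds the regret of VARA in terms of the variances that the agent encounters. Its proof passes through 27 lemmas, including two Freedman inequalities and two imported self-normalized inequalities. For known bounded rewards, Zhao et al. (2026) recently removed one layer of this analysis, the preliminary coarse confidence sets.

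**Our contributions.** We prove the heavy-tailed theorem with six lemmas, all proved here. We use the induction scheme of Zhao et al. (2026) and make two further simplifications.

1. *One inequality handles every regression.* Lemma A.1 bounds a self-normalized sum and a soft count of outliers together. It replaces the separate probabilistic analyses of the Huber gradient and Hessian, and also the self-normalized Bernstein and Hoeffding inequalities for transitions.
2. *The regret analysis needs no concentration of values or variances.* Both earlier proofs follow the realized trajectory and control value differences by self-bounding Freedman arguments. We regard each regression weight as a function of the state–action pair and integrate it against the occupancy measure. Only the elliptical potential has to be transferred from the trajectory, and this takes three lines.

**Outline.** Section 2 fixes the models. Sections 3 and 4 state the results for bandits and MDPs. Section 5 discusses earlier work and the origin of each ingredient, and Section 6 concludes. The appendix contains the proofs.

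**Notation.** We write $\|x\|_{\mathbf H}=\sqrt{x^\top\mathbf Hx}$ and $x_{[a,b]}=\max\{a,\min\{x,b\}\}$. Inequalities between functions hold pointwise. The symbol $\mathcal O$ hides absolute constants, and $\widetilde{\mathcal O}$ also hides logarithmic factors. Throughout, $\delta\in(0,1)$.

## 2 Preliminaries

### 2.1 Heavy-tailed Linear Bandits

**Definition 2.1.** In round $t\le T$, the agent picks $\phi_t$ from a set $\mathcal D_t\subset\mathbb R^d$ and receives $y_t=\langle\phi_t,\theta^*\rangle+\varepsilon_t$, where $\|\phi_t\|\le L$ and $\|\theta^*\|\le B$. For a filtration $(\mathcal F_t)$, the vector $\phi_t$ is predictable, $\varepsilon_t$ is adapted, and
$$\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]=\nu_t^2<\infty .$$
The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\sup_{\phi\in\mathcal D_t}\langle\phi-\phi_t,\theta^*\rangle$.

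### 2.2 Linear MDPs with Heavy-tailed Rewards

An episodic MDP has stages $h=1,\dots,H$, transition kernels $\mathbb P_h$, and random rewards $R_h(s,a)$ with means $r_h(s,a)$. We write $\mathbb P_hf$ and $\mathbb V_hf$ for the mean and variance of $f$ at the next state, as functions of $(s,a)$. Likewise, $\mathbb V_hR_h$ is the reward variance. The value functions $V_h^\pi,V_h^*,Q_h^*$ are the usual ones and vanish at stage $H+1$.

**Definition 2.2.** The MDP is linear if, for a known feature map with $\|\phi(s,a)\|\le1$ and every bounded $f$,
$$r_h=\langle\phi,\theta_h^*\rangle,\qquad \mathbb P_hf=\langle\phi,\mu_h^*f\rangle,\qquad \|\theta_h^*\|\le W,\qquad \|\mu_h^*f\|\le\sqrt d\,\|f\|_\infty .$$

**Assumption 2.1.** The reward and the next state are independent given $(s,a)$. For a known map $\tilde\phi$ into the unit ball of $\mathbb R^d$, we have $\mathbb E R_h^2(s,a)=\langle\tilde\phi(s,a),\psi_h^*\rangle$ with $\|\psi_h^*\|\le W$.

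**Assumption 2.2.** The variances of $R_h(s,a)$ and $R_h^2(s,a)$ are at most $\sigma_R^2$ and $\sigma_{R^2}^2$. The total reward $R_\pi$ of every policy has variance at most $\mathcal V^2$. Moreover, $r_h\ge0$ and $V_h^*\le\mathcal H$ for every $h$.

These are the hypotheses of Li and Sun. We have written the normalization of $\mu_h^*$ and the range condition in the forms that their proof uses.

**Learning protocol.** In episode $k\le K$, the agent follows a deterministic policy $\pi_k$ from a state $s_{1,k}$ chosen by the environment. It observes $(s_{h,k},a_{h,k},r_{h,k},s_{h+1,k})$ for each $h$. Let $d_h^{\pi_k}$ be the law of the stage-$h$ state–action pair when $\pi_k$ starts at $s_{1,k}$. The regret is
$$\mathrm{Reg}(K)=\sum_{k\le K}(V_1^*-V_1^{\pi_k})(s_{1,k}).$$

## 3 Variance-aware Regret for Linear Bandits

### 3.1 Algorithm Description

**Pseudo-Huber regression.** Fix $\lambda,\sigma_{\min},\tau_0>0$ and put
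$$\iota=\log\frac{2T^2}{\delta},\qquad c_0^2=\frac1{108\iota},\qquad c_1=\frac1{42\iota},\qquad \kappa=d\log\Big(1+\frac{TL^2}{d\lambda\sigma_{\min}^2}\Big).\tag{3.1}$$
Given predictable weights $\sigma_t>0$, define
$$x_t=\frac{\phi_t}{\sigma_t},\qquad \mathbf H_t=\lambda\mathbf I+\sum_{s\le t}x_sx_s^\top,\qquad p_t=\|\phi_t\|_{\mathbf H_{t-1}^{-1}},\qquad w_t=\frac{p_t}{\sigma_t},\qquad q_t=\|x_t\|_{\mathbf H_t^{-1}}.$$
We require
$$\sigma_t^2\ge\max\Big\{\sigma_{\min}^2,\ \frac{p_t^2}{c_0^2},\ \frac{LB\,p_t}{\sqrt{c_1d}}\Big\}.\tag{3.2}$$
Then $q_t\le w_t\le c_0\le1$, and Lemma D.1 gives
$$q_t^2=\frac{w_t^2}{1+w_t^2},\qquad \sum_{t\le T}q_t^2\le\kappa,\qquad \sum_{t\le T}w_t^2\le2\kappa.\tag{3.3}$$
Let $\ell_\tau(z)=\tau(\sqrt{\tau^2+z^2}-\tau)$ and $\tau_s=\tau_0/q_s$. The estimator of Li and Sun is
$$\theta_t=\operatorname*{argmin}_{\|\theta\|\le B}L_t(\theta),\qquad L_t(\theta)=\frac\lambda2\|\theta\|^2+\sum_{s\le t}\ell_{\tau_s}\Big(\frac{y_s-\langle\phi_s,\theta\rangle}{\sigma_s}\Big).\tag{3.4}$$
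Observations with $\phi_s=0$ are omitted.

**AdaOFUL.** This algorithm observes $\nu_t$ and takes $\sigma_t^2$ to be the larger of $\nu_t^2$ and the right side of (3.2). It chooses $\phi_t$ by maximizing $\langle\phi,\theta\rangle$ over $\mathcal D_t\times\mathcal C_{t-1}$. Here $\mathcal C_0$ is the ball of radius $B$, and for $t\ge1$,
$$\mathcal C_t=\{\theta\in\mathcal C_0:\|\theta-\theta_t\|_{\mathbf H_t}\le\beta_t\},\qquad \beta_t=32\Big(\frac\kappa{\tau_0}+\sqrt{\kappa\log\frac{2t^2}\delta}+\tau_0\log\frac{2t^2}\delta\Big)+5\sqrt\lambda B .$$

### 3.2 Regret Analysis

The confidence bound below does not assume that the weights dominate the variances. This matters for MDPs, where domination is established only by induction.

**Theorem 3.1.** *Assume (3.2) and $\tau_0^2\iota\ge d$, and let $\Omega_t=\sum_{s\le t}q_s^2\nu_s^2/\sigma_s^2$. With probability at least $1-\delta$, every $0\le t\le T$ with $\Omega_t\le\frac32\tau_0^2\iota$ satisfies*
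$$\|\theta_t-\theta^*\|_{\mathbf H_t}\le4\tau_0\log\frac e\delta+\frac{24\,\Omega_t}{\tau_0}+4\sqrt\lambda B\le44\tau_0\iota+4\sqrt\lambda B.$$

**Corollary 3.1.** *Let $\tau_0\sqrt\iota\ge\max\{\sqrt{2\kappa},2\sqrt d\}$. With probability at least $1-\delta$, AdaOFUL has $\theta^*\in\mathcal C_t$ for all $t\le T$. If $\sigma_{\min}=1/\sqrt T$, then on this event*
$$\mathrm{Reg}(T)\le2\beta_T\Big[\sqrt{2\kappa}\,\Big(1+\sum_{t\le T}\nu_t^2\Big)^{1/2}+\frac{2L\kappa}{c_0^2\sqrt\lambda}+\frac{2LB\kappa}{\sqrt{c_1d}}\Big].$$

These are the conclusions of Theorems 3.1 and 3.2 of Li and Sun. The condition on $\tau_0$ is the one used in their proof and their Corollary 3.1. Their theorem statement prints $2\sqrt d\,LB$ in place of $2\sqrt d$.

## 4 Variance-aware Regret for Linear MDPs

### 4.1 Algorithm Description

**Parameters.** Use (3.1) with $(T,L,B,\delta)$ replaced by $(K,1,W,\delta/H)$, and put
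$$\lambda=\frac1{\mathcal H^2+W^2},\qquad n=d^3H,\qquad \rho=\frac1{\sqrt\lambda\,\sigma_{\min}},\qquad \iota_1=\log\frac{2dHK(2+\rho)}\delta .$$
The robustification parameters and reward radii of VARA are
$$\tau_0=\frac{\max\{\sqrt{2\kappa},2\sqrt d\}}{\sqrt\iota},\qquad \beta_R=128(\sqrt\kappa+\sqrt d)\sqrt\iota+5\sqrt\lambda W,$$
together with $\tilde\tau_0$ and $\beta_{R^2}$, which have $\kappa\sigma_{R^2}^2/\sigma_{\min}^2$ in place of $\kappa$. The remaining radii are
$$\beta_V=C\sqrt d\,\iota_1^2,\qquad \beta=\beta_R+\beta_V,\qquad \beta_0\ge\beta_V,$$
where $C\ge2$ is a sufficiently large absolute constant.

For a function $F_h^k$ of $(s,a)$, we write $F_{h,k}$ for its value at $(s_{h,k},a_{h,k})$. The same convention defines $\phi_{h,k}$ and $\tilde\phi_{h,k}$. The symbol $r_{h,k}$ always denotes the observed reward.

**Reward and transition estimation.** At stage $h$, VARA runs (3.4) twice with the weights $\sigma_{h,j}$ defined below. The data $(\phi_{h,j},r_{h,j})_{j\le k}$, with parameter $\tau_0$, give $\theta_{h,k}$ and $\mathbf H_{h,k}$. The data $(\tilde\phi_{h,j},r_{h,j}^2)_{j\le k}$, with parameter $\tilde\tau_0$, give $\psi_{h,k}$ and $\tilde{\mathbf H}_{h,k}$.

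The following functions of $(s,a)$ carry indices $(h,k)$, which we suppress when they are clear:
$$p=\|\phi\|_{\mathbf H_{h,k-1}^{-1}},\qquad \tilde p=\|\tilde\phi\|_{\tilde{\mathbf H}_{h,k-1}^{-1}},\qquad b=\max\{p,\tilde p\},\qquad \hat r=\langle\phi,\theta_{h,k-1}\rangle,$$
$$\hat{\mathbb P}f=\Big\langle\phi,\ \mathbf H_{h,k-1}^{-1}\sum_{j<k}\sigma_{h,j}^{-2}\phi_{h,j}f(s_{h+1,j})\Big\rangle .$$

**Value iteration.** Start from $\overline Q_h^0=\mathcal H$ and $\underline Q_h^0=0$. Episode 1 is a *switch*. A later episode $k$ is a switch if $\det\mathbf H_{h,k-1}\ge2\det\mathbf H_{h,k'-1}$ for some $h$, where $k'$ is the preceding switch. At a switch, compute for $h=H,\dots,1$
$$\overline Q_h^k=\min\{\overline Q_h^{k-1},\ \hat r+\hat{\mathbb P}\overline V_{h+1}^k+\beta p\},\qquad \underline Q_h^k=\max\{\underline Q_h^{k-1},\ \hat r+\hat{\mathbb P}\underline V_{h+1}^k-\beta p\}.\tag{4.1}$$
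In other episodes, both functions are unchanged. Here $\overline V_h^k=\max_a\overline Q_h^k$ and $\underline V_h^k=\max_a\underline Q_h^k$, and both vanish at stage $H+1$. The policy $\pi_k$ is greedy for $\overline Q^k$.

**Variance estimation.** Abbreviate $\overline V=\overline V_{h+1}^k$ and $\hat g=\hat{\mathbb P}(\overline V_{h+1}^k-\underline V_{h+1}^k)$. Set
$$\begin{aligned}
\hat v&=\langle\tilde\phi,\psi_{h,k-1}\rangle-\big(\hat r_{[0,\mathcal H]}\big)^2+(\hat{\mathbb P}\overline V^2)_{[0,\mathcal H^2]}-\big((\hat{\mathbb P}\overline V)_{[0,\mathcal H]}\big)^2,\\
D&=\beta_{R^2}\tilde p+2\mathcal H\beta_Rp,\\
E&=\min\{\mathcal H^2,\ 2\mathcal H\beta_0p+\mathcal H\hat g\},\qquad U=\min\{\mathcal V^2,\ 11\mathcal H\beta_0p+4\mathcal H\hat g\}.
\end{aligned}$$
The weight function $\sigma=\sigma_h^k$ is given by
$$\sigma^2=\max\Big\{\sigma_{\min}^2,\ nE,\ \hat v+D+U,\ \frac{b^2}{c_0^2},\ \Big(\frac W{\sqrt{c_1d}}+\mathcal Hd^{2.5}H\Big)b\Big\}.\tag{4.2}$$
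This whole function is determined before episode $k$ begins.

In transcribing VARA, we have supplied the initialization and restored the logarithm in $c_1$, as it appears in AdaOFUL. We perform the switching test once per episode, as Zhang et al. (2026) do for LSVI-UCB++.

### 4.2 Regret Analysis

Let $v_h=\mathbb V_hR_h+\mathbb V_hV_{h+1}^*$ and $v_{h,k}=v_h(s_{h,k},a_{h,k})$. Define
$$\mathcal G^*=\min\Big\{\frac1K\sum_{k\le K}\sum_{h\le H}\mathbb E_{d_h^{\pi_k}}v_h,\ \mathcal V^2\Big\}.$$

**Theorem 4.1.** *Consider a linear MDP under Assumptions 2.1 and 2.2. For every $\sigma_{\min}>0$ and $\beta_0\ge\beta_V$, with probability at least $1-4\delta$, VARA satisfies*
$$\mathrm{Reg}(K)=\widetilde{\mathcal O}\Big(d\sqrt{HK\mathcal G^*}+Hd\sqrt K\sigma_{\min}+H^2d^{4.5}\mathcal H\beta_0+\frac{Hd^2\sigma_{R^2}}{\sigma_{\min}}+H^3d^5\mathcal H+Hd^{1.5}(\sqrt d+W)\Big).$$

**Recovering the original bound.** Li and Sun use a radius of order $\beta_0=\widetilde{\mathcal O}(\mathcal H\sqrt{d^3H}/\sigma_{\min}+\sqrt d)$. Raising it to $\beta_V$, if necessary, preserves this order. Their proof also produces our term in $W$, which their statement suppresses. That term is absorbed when $W$ is constant, or more generally $\mathcal O(\sqrt d)$. With the same convention, substitution gives their theorem.

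**Corollary 4.1 (Li and Sun, 2023, Theorem 4.1).** *For this choice of $\beta_0$, with probability at least $1-4\delta$,*
$$\mathrm{Reg}(K)=\widetilde{\mathcal O}\Big(d\sqrt{HK\mathcal G^*}+Hd\sqrt K\sigma_{\min}+\frac{H^{2.5}d^6\mathcal H^2+Hd^2\sigma_{R^2}}{\sigma_{\min}}+H^3d^5\mathcal H+Hd^2\Big).$$

The original statement has failure probability $10\delta$ and an additional term $Hd\sigma_R$.

**A smaller radius.** The choice $\beta_0=\beta_V$ also removes the term $H^{2.5}d^6\mathcal H^2/\sigma_{\min}$. Zhao et al. (2026) obtained this improvement for known bounded rewards. The reward term $Hd^2\sigma_{R^2}/\sigma_{\min}$ remains.

## 5 Related Work

**Heavy-tailed rewards.** Both algorithms are due to Li and Sun (2023). So is the reduction of Theorem 3.1 to a gradient bound and a Hessian bound, the latter through a soft count of outliers. Huang et al. (2023) extend their approach to $(1+\epsilon)$-th moments. Wang et al. (2025) analyze a different, one-pass estimator for bandits.

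**Vector-valued concentration.** Studying a martingale through a smooth function of its norm is classical (Pinelis, 1994; Juditsky and Nemirovski, 2008). Cutkosky and Mehta (2021) give a related pathwise reduction to scalars.

The closest result to Lemma A.1 is by Martinez-Taboada et al. (2025). They combine Pinelis's inequality, monotonicity of $\mathbf H_t$, and Ville's inequality for light-tailed noise, and the bounded case of our lemma is a variant of their bound. Dominating the exponential of a truncated variable by a quadratic is the device of Catoni (2012). Whitehouse et al. (2024) combine truncation with Pinelis's method for mean estimation. Our lemma places the outlier count in the same supermartingale as the gradient, so curvature needs no further probabilistic argument.

**Variance-aware regret for linear MDPs.** The covering argument comes from Jin et al. (2020). Splitting a value estimate into $V^*$ and a remainder, with monotone estimates and rare switches, follows Hu et al. (2022) and He et al. (2022). Zhao et al. (2026) apply this split to squared values as well, and replace the coarse confidence sets by a deterministic induction on one event. Lemmas B.1 and B.2 follow that scheme, with the reward regressions included in the induction.

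Accounting for regret under occupancy measures, and comparing the variances of $V^*$ and $V^\pi$, are familiar from tabular MDPs (Azar et al., 2017; Zanette and Brunskill, 2019). Applying this accounting to the weight function (4.2) is what eliminates the Freedman arguments here.

## 6 Conclusion

The regret theorem for VARA follows from one self-normalized inequality, one deterministic induction, and one quadratic inequality for the expected sum of bonuses. The first of these treats heavy-tailed rewards and bounded transition noise in the same way, and may be useful for other sequential M-estimators.

# Appendix

**Overview.** Appendix A proves the concentration lemma and the bandit results. Appendix B derives Theorem 4.1 from four lemmas, which are proved in Appendix C. Appendix D records two determinant facts.

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale $(Z_t)$ satisfies $\Pr(\exists t:Z_t\ge u)\le\mathbb EZ_0/u$ for every $u>0$.

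## A Proofs for Section 3.2

### A.1 A Self-normalized Inequality

**Lemma A.1.** *Let $x_t\in\mathbb R^d$ be predictable, and define $\mathbf H_t$ and $q_t$ from $x_t$ as in Section 3.1. Let $z_t$ be a martingale difference sequence with finite conditional variances. Fix $\tau>0$ and put*
$$\xi_t=\frac{q_tz_t}\tau,\qquad \Omega_t=\sum_{s\le t}q_s^2\,\mathbb E[z_s^2\mid\mathcal F_{s-1}].$$
*Suppose that either*

*(i) $\eta_t=z_t/\sqrt{1+\xi_t^2}$ for all $t$; or*

*(ii) $\eta_t=z_t$ and $|\xi_t|\le1$ for all $t$.*

*Let $\zeta_t=q_t\eta_t/\tau$ and $S_t=\sum_{s\le t}\eta_sx_s$. With probability at least $1-\delta$, for all $t$,*
$$\frac{\|S_t\|_{\mathbf H_t^{-1}}}\tau+\frac12\sum_{s\le t}\zeta_s^2\le\log\frac e\delta+\frac{6\,\Omega_t}{\tau^2}.$$

*Proof.* In both cases,
$$|\zeta_t|\le\min\{1,|\xi_t|\},\qquad |\zeta_t-\xi_t|\le\xi_t^2/2.\tag{A.1}$$
For the second inequality in case (i), write $u=\sqrt{1+\xi_t^2}$. Then $|\zeta_t-\xi_t|=|\xi_t|^3/(u+u^2)$ and $u^2\ge2|\xi_t|$.

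Define
$$\Phi_t=\sqrt{1+\|S_t\|^2_{\mathbf H_t^{-1}}/\tau^2},\qquad \gamma_t=\frac{x_t^\top\mathbf H_t^{-1}S_{t-1}}{\tau q_t\Phi_{t-1}},$$
with $\gamma_t=0$ if $q_t=0$. The coefficient $\gamma_t$ is predictable. Since $\mathbf H_t^{-1}\preceq\mathbf H_{t-1}^{-1}$, Cauchy–Schwarz gives $|\gamma_t|\le1$, and expanding the square gives
$$\Phi_t^2\le\Phi_{t-1}^2+2\Phi_{t-1}\gamma_t\zeta_t+\zeta_t^2 .$$
By concavity of the square root and $\Phi_{t-1}\ge1$,
$$\Phi_t-\Phi_{t-1}+\tfrac12\zeta_t^2\le Y_t:=\gamma_t\zeta_t+\zeta_t^2 .$$
We have $|Y_t|\le2|\zeta_t|\le2$, and $e^y\le1+y+1.1y^2$ for $y\le2$. Hence (A.1) yields
$$e^{Y_t}\le1+\gamma_t\xi_t+(0.5+1+4.4)\,\xi_t^2\le1+\gamma_t\xi_t+6\xi_t^2 .$$
The linear term has conditional mean zero. Therefore
$$\exp\Big(\Phi_t+\frac12\sum_{s\le t}\zeta_s^2-\frac{6\,\Omega_t}{\tau^2}\Big)$$
is a supermartingale with initial value $e$. Apply Ville's inequality at level $e/\delta$. ∎

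### A.2 Proof of Theorem 3.1

Apply Lemma A.1(i) with $z_s=\varepsilon_s/\sigma_s$ and $\tau=\tau_0$. Then $\xi_s=z_s/\tau_s$ and $\eta_s=\ell_{\tau_s}'(z_s)$, so $\nabla L_t(\theta^*)=\lambda\theta^*-S_t$. Fix $t$ with $\Omega_t\le\frac32\tau_0^2\iota$. Since $\log(e/\delta)\le2\iota$, the lemma gives
$$\|S_t\|_{\mathbf H_t^{-1}}\le\tau_0\log\frac e\delta+\frac{6\,\Omega_t}{\tau_0}\le11\tau_0\iota,\qquad \sum_{s\le t}\zeta_s^2\le22\iota.\tag{A.2}$$

For $\|\theta\|\le B$, let $\Delta_s=\langle x_s,\theta-\theta^*\rangle/\tau_s$. By (3.2) and $\tau_0^2\iota\ge d$,
$$|\Delta_s|\le\frac{2LB\,p_s}{\tau_0\sigma_s^2}\le\frac{2\sqrt{c_1d}}{\tau_0}\le\frac2{\sqrt{42}}<\frac13 .$$
Thus $\sqrt{1+(\xi_s-\Delta_s)^2}\le\frac43\sqrt{1+\xi_s^2}$. Since $(1+\xi_s^2)^{-1}=1-\zeta_s^2$, the coefficient of $x_sx_s^\top$ in $\nabla^2L_t(\theta)$ is
$$\big(1+(\xi_s-\Delta_s)^2\big)^{-3/2}\ge\tfrac{27}{64}(1-\zeta_s^2)^{3/2}\ge\tfrac{27}{64}\big(1-\tfrac32\zeta_s^2\big).$$
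Also $x_sx_s^\top\preceq q_s^2\mathbf H_s\preceq c_0^2\mathbf H_t$. So (A.2) implies, throughout the ball,
$$\nabla^2L_t(\theta)\succeq\tfrac{27}{64}(1-33\iota c_0^2)\,\mathbf H_t\succeq\tfrac14\mathbf H_t .$$

Put $u=\theta_t-\theta^*$. Optimality of $\theta_t$ gives $\langle\nabla L_t(\theta_t),u\rangle\le0$, and therefore
$$\tfrac14\|u\|_{\mathbf H_t}^2\le\langle\nabla L_t(\theta_t)-\nabla L_t(\theta^*),u\rangle\le\big(\|S_t\|_{\mathbf H_t^{-1}}+\sqrt\lambda B\big)\|u\|_{\mathbf H_t}.$$
Inserting (A.2) proves the theorem. ∎

### A.3 Proof of Corollary 3.1

Since $\sigma_t\ge\nu_t$, we have $\Omega_t\le\kappa\le\tau_0^2\iota/2$. The first bound in Theorem 3.1 is then at most $\beta_t$, so $\theta^*\in\mathcal C_t$.

The rest is the usual optimism argument. The optimistic parameter and $\theta^*$ both lie in $\mathcal C_{t-1}$, so round $t$ has regret at most $2\beta_Tp_t$. Checking each possible value of $\sigma_t$ gives
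$$p_t=\sigma_tw_t\le w_t\max\{\nu_t,\sigma_{\min}\}+w_t^2\Big(\frac L{c_0^2\sqrt\lambda}+\frac{LB}{\sqrt{c_1d}}\Big).$$
Sum over $t$, using Cauchy–Schwarz and (3.3). ∎

## B Proof of Theorem 4.1

**Measurability.** For the regressions at stage $h$, let $\mathcal F_{j-1}$ contain the history up to and including $(s_{h,j},a_{h,j})$. The features and weights are then predictable, while $r_{h,j}$ and $s_{h+1,j}$ are $\mathcal F_j$-measurable. By (4.2), both reward regressions satisfy (3.2) on every sample path.

### B.1 High-Probability Events

**Rewards.** Apply Theorem 3.1 to both regressions at each stage, with failure probability $\delta/H$ each.

For squared rewards, $\Omega_{k-1}\le\kappa\sigma_{R^2}^2/\sigma_{\min}^2\le\tilde\tau_0^2\iota/2$ always holds. For rewards, the condition
$$v_{h,j}\le3\sigma_{h,j}^2\quad\text{for all }j<k\tag{B.1}$$
implies $\Omega_{k-1}\le3\kappa\le\frac32\tau_0^2\iota$. The resulting radii are at most $\beta_{R^2}$ and $\beta_R$. Hence, with probability at least $1-2\delta$, every $(h,k)$ satisfying (B.1) has
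$$|\hat r-r_h|\le\beta_Rp,\qquad |\langle\tilde\phi,\psi_{h,k-1}-\psi_h^*\rangle|\le\beta_{R^2}\tilde p.\tag{B.2}$$

**Transitions.** Each switch after the first at least doubles $\prod_h\det(\mathbf H_{h,k-1}/\lambda)$, which never exceeds $e^{H\kappa}$ by Lemma D.1. So there are at most $m=1+\lfloor H\kappa/\log2\rfloor$ switches.

Let $\mathcal W$ consist of the functions of $s$ of either form
$$\Big(\max_a\min_{i\le m}\{\langle\phi,u_i\rangle+\|\mathbf A_i\phi\|\}\Big)_{[0,\mathcal H]},\qquad \Big(\max_a\max_{i\le m}\{\langle\phi,u_i\rangle-\|\mathbf A_i\phi\|\}\Big)_{[0,\mathcal H]},$$
where all entries of $u_i\in\mathbb R^d$ and $\mathbf A_i\in\mathbb R^{d\times d}$ have absolute value at most $M=\lambda^{-1/2}(1+K\rho^2+\beta)$.

**Lemma B.1.** *With probability at least $1-\delta$, the following holds for all $h,k$ and $f\in\mathcal W$. If (B.1) holds and*
$$[\mathbb P_h(f-V_{h+1}^*)^2](s_{h,j},a_{h,j})\le\sigma_{h,j}^2/n\quad\text{for all }j<k,\tag{B.3}$$
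*then*
$$|(\hat{\mathbb P}-\mathbb P_h)f|\le\tfrac12\beta_Vp,\qquad |(\hat{\mathbb P}-\mathbb P_h)f^2|\le\mathcal H\beta_Vp.\tag{B.4}$$

Let $\mathcal E$ be the intersection of the reward and transition events, so that $\Pr(\mathcal E)\ge1-3\delta$. On $\mathcal E$, a deterministic induction verifies (B.1) and (B.3). To state its outcome, put $g=g_h^k=\mathbb P_h(\overline V_{h+1}^k-\underline V_{h+1}^k)$ and
$$A=21n\mathcal H\beta_0+2\beta_{R^2}+4\mathcal H\beta_R+\frac1{c_0^2\sqrt\lambda}+\frac W{\sqrt{c_1d}}+\mathcal Hd^{2.5}H=\widetilde{\mathcal O}(n\mathcal H\beta_0+\beta_{R^2}+W).$$

**Lemma B.2.** *On $\mathcal E$, the following hold for all $h,k$ and at every $(s,a)$:*

*(a) $\underline Q_h^k\le Q_h^*\le\overline Q_h^k$.*

*(b) $\overline Q_h^k\le r_h+\mathbb P_h\overline V_{h+1}^k+3\beta b$ and $\underline Q_h^k\ge r_h+\mathbb P_h\underline V_{h+1}^k-3\beta b$.*

*(c) $\max\{v_h/3,\ n\mathcal Hg\}\le\sigma^2\le\sigma_{\min}^2+v_h+21n\mathcal Hg+Ab$.*

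### B.2 Regret Analysis

For a family of functions $F=(F_h^k)$, define
$$\mathcal T[F]=\sum_{k\le K}\sum_{h\le H}\mathbb E_{(s,a)\sim d_h^{\pi_k}}F_h^k(s,a).$$
On each sample path, $\mathcal T$ is integration against a positive measure of mass $HK$. We may therefore integrate the pointwise bounds of Lemma B.2 on every path in $\mathcal E$. No conditioning on $\mathcal E$ is involved.

**Lemma B.3.** *With probability at least $1-\delta$, we have $\mathcal T[b^2/\sigma^2]\le\Gamma:=H\big(8\kappa+2\log(1/\delta)\big)$.*

**Lemma B.4.** *On every sample path, $\mathcal T[v]\le2K\mathcal G^*+4\mathcal H\,\mathrm{Reg}(K)$.*

Work on the intersection of $\mathcal E$ with the event of Lemma B.3, which has probability at least $1-4\delta$. At the action $a$ that $\pi_k$ takes in state $s$, Lemma B.2(b) gives
$$\begin{aligned}
(\overline V_h^k-V_h^{\pi_k})(s)&\le\big[3\beta b+\mathbb P_h(\overline V_{h+1}^k-V_{h+1}^{\pi_k})\big](s,a),\\
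(\overline V_h^k-\underline V_h^k)(s)&\le\big[6\beta b+\mathbb P_h(\overline V_{h+1}^k-\underline V_{h+1}^k)\big](s,a).
\end{aligned}$$
Unroll the first inequality from stage 1 and use $V_1^*\le\overline V_1^k$. Unroll the second from each stage $h+1$. This yields
$$\mathrm{Reg}(K)\le3\beta\,\mathcal T[b],\qquad \mathcal T[g]\le6H\beta\,\mathcal T[b].\tag{B.5}$$

Now Cauchy–Schwarz, Lemmas B.2(c), B.3 and B.4, and (B.5) give
$$\mathcal T[b]^2\le\mathcal T[b^2/\sigma^2]\;\mathcal T[\sigma^2]\le\Gamma\Big(HK\sigma_{\min}^2+2K\mathcal G^*+(138nH\mathcal H\beta+A)\,\mathcal T[b]\Big).$$
For nonnegative numbers, $x^2\le y+zx$ implies $x\le\sqrt y+z$. Therefore
$$\mathrm{Reg}(K)\le3\beta\sqrt{\Gamma\,(HK\sigma_{\min}^2+2K\mathcal G^*)}+3\beta\Gamma\,(138nH\mathcal H\beta+A).$$
Theorem 4.1 follows from $n=d^3H$, $\beta=\widetilde{\mathcal O}(\sqrt d)$, $\Gamma=\widetilde{\mathcal O}(dH)$ and $\beta_{R^2}=\widetilde{\mathcal O}\big(\sqrt d\,(1+\sigma_{R^2}/\sigma_{\min})\big)$. ∎

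## C Proofs of the Lemmas in Appendix B

### C.1 Proof of Lemma B.1

**A finite net.** Let $\epsilon=\sigma_{\min}/(nK)$. Round every entry of the $u_i$ and $\mathbf A_i$ toward zero to a multiple of $\epsilon/(2d)$. This moves a function of $\mathcal W$ by at most $\epsilon$ in the supremum norm. The rounded functions form a deterministic set $\mathcal N\subset\mathcal W$ with
$$\log|\mathcal N|\le\log2+2d^2m\log(1+4dM/\epsilon)=\mathcal O(n\iota_1^2\log C).$$
Here we used $\kappa\le2d\iota_1$, $\beta=\mathcal O(C\sqrt d\,\iota_1^2)$ and $M/\epsilon=nK\rho(1+K\rho^2+\beta)$.

**The event.** Fix $h$, and write $V^*=V_{h+1}^*$ and $x_j=\phi_{h,j}/\sigma_{h,j}$. For a function $F$ with $|F|\le\mathcal H$, set
$$z_j(F)=\frac{F(s_{h+1,j})-[\mathbb P_hF](s_{h,j},a_{h,j})}{\sigma_{h,j}},\qquad N_k(F)=\Big\|\sum_{j<k}z_j(F)x_j\Big\|_{\mathbf H_{h,k-1}^{-1}}.$$
The definition of $\hat{\mathbb P}$ and the bound $\sqrt\lambda\,\|\mu_h^*F\|\le\sqrt d$ give
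$$|(\hat{\mathbb P}-\mathbb P_h)F|=\Big|\Big\langle\phi,\ \mathbf H_{h,k-1}^{-1}\Big(\sum_{j<k}z_j(F)x_j-\lambda\mu_h^*F\Big)\Big\rangle\Big|\le\big(N_k(F)+\sqrt d\big)p.\tag{C.1}$$
The last entry of (4.2) ensures that
$$|q_jz_j(F)|\le\frac{2\mathcal Hp_{h,j}}{\sigma_{h,j}^2}\le\frac{2\sqrt d}n .$$
So Lemma A.1(ii) applies to each fixed $F$ with any $\tau\ge2\sqrt d/n$.

Let $\chi$ be either $y\mapsto y$ or $y\mapsto y^2/(2\mathcal H)$. Both are 1-Lipschitz maps of $[0,\mathcal H]$ into itself. Apply the lemma

- to $\chi(V^*)$, with $\tau=2\sqrt d$ and failure probability $\delta/(4H)$;
- to $\chi(f')-\chi(V^*)$ for each $f'\in\mathcal N$, with $\tau=2\sqrt d/n$ and failure probability $\delta/(4H|\mathcal N|)$.

Over all $h$ and both maps $\chi$, the total failure probability is at most $\delta$.

**The bound.** Suppose that $(h,k,f)$ satisfies (B.1) and (B.3), and let $f'$ be the rounding of $f$. A 1-Lipschitz map does not increase variance, so the first application has $\Omega_{k-1}\le3\kappa$. In the second, the $j$-th conditional variance is at most
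$$\frac{[\mathbb P_h(f'-V^*)^2](s_{h,j},a_{h,j})}{\sigma_{h,j}^2}\le\frac2n+\frac{2\epsilon^2}{\sigma_{\min}^2}\le\frac4n,$$
so $\Omega_{k-1}\le4\kappa/n$. Consequently,
$$\begin{aligned}
N_k(\chi(V^*))&\le2\sqrt d\log\frac{4eH}\delta+\frac{9\kappa}{\sqrt d},\\
N_k(\chi(f')-\chi(V^*))&\le\frac{2\sqrt d}n\log\frac{4eH|\mathcal N|}\delta+\frac{12\kappa}{\sqrt d},\\
N_k(\chi(f)-\chi(f'))&\le\frac{2K\epsilon}{\sigma_{\min}}\le2 .
\end{aligned}$$
The last line uses only the triangle inequality and $\|x_j\|_{\mathbf H_{h,k-1}^{-1}}\le1$.

Adding the three bounds shows that $N_k(\chi(f))+\sqrt d=\mathcal O(\sqrt d\,\iota_1^2\log C)$, with an implied constant independent of $C$. This is at most $\beta_V/2$ once $C$ is a sufficiently large absolute constant. Now (C.1) gives both parts of (B.4). ∎

### C.2 Proof of Lemma B.2

We induct in the order of computation, with $k$ increasing and, within an episode, $h$ decreasing. Fix $(h,k)$ and assume (a)–(c) for all earlier pairs. Note that (a) also holds for the initial functions.

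**The confidence bounds apply.** Part (c) at the pairs $(h,j)$, $j<k$, gives (B.1), and hence (B.2).

Let $f$ be $\overline V_{h+1}^k$ or $\underline V_{h+1}^k$. By (a), all value estimates computed so far lie in $[0,\mathcal H]$. The linear coefficients in (4.1) therefore have norm at most $W+K\rho^2\mathcal H\le M$. The bonus matrices $\beta\mathbf H^{-1/2}$ have operator norm at most $\beta/\sqrt\lambda\le M$. Thus $f\in\mathcal W$, where we repeat a term if there have been fewer than $m$ switches. For $h=H$ we simply have $f=0\in\mathcal W$.

For $j<k$, monotonicity and (a) place both $f$ and $V_{h+1}^*$ between $\underline V_{h+1}^j$ and $\overline V_{h+1}^j$. Hence, by (c),
$$\mathbb P_h(f-V_{h+1}^*)^2\le\mathcal Hg_h^j\le(\sigma_h^j)^2/n .$$
This proves (B.3), so (B.4) holds for both choices of $f$.

**Parts (a) and (b).** By (B.2) and (B.4),
$$|\hat r+\hat{\mathbb P}f-r_h-\mathbb P_hf|\le\beta p .$$
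Suppose that $k$ is a switch. The new upper candidate in (4.1) is at least $r_h+\mathbb P_h\overline V_{h+1}^k\ge Q_h^*$, and the new lower candidate is likewise at most $Q_h^*$. This proves (a). The same display proves (b) with $2\beta p$ in place of $3\beta b$.

If $k$ is not a switch, all value estimates equal those of the last switch $k'$. Then (a) is inherited. So is (b), because Lemma D.1(b) gives $2\beta p_h^{k'}\le2\sqrt2\,\beta p_h^k\le3\beta b_h^k$.

**Part (c).** Put $G=\mathcal H(g+\beta_0p)$. We have $0\le g\le\mathcal H$, and $|\hat g-g|\le\beta_0p$ by (B.4). Therefore
$$\mathcal Hg\le\min\{\mathcal H^2,G\}\le E\le3G,\qquad 0\le U\le15G.\tag{C.2}$$
In particular, $n\mathcal Hg\le nE\le\sigma^2$.

By (B.2), the first two terms of $\hat v$ estimate $\mathbb V_hR_h$ with error at most $D$. By (B.4), the last two estimate $\mathbb V_h\overline V$ with error at most $2\mathcal H\beta_0p$.

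Next, both $\mathbb P_h\overline V^2-\mathbb P_h(V_{h+1}^*)^2$ and $(\mathbb P_h\overline V)^2-(\mathbb P_hV_{h+1}^*)^2$ lie in $[0,2\mathcal Hg]$. It follows that $|\mathbb V_h\overline V-\mathbb V_hV_{h+1}^*|\le2\mathcal Hg$. The last two terms of $\hat v$ thus estimate $\mathbb V_hV_{h+1}^*$ with error at most $2G$. Because of the clipping, this error is also at most $2\mathcal H^2$. By (C.2),
$$|\hat v-v_h|\le D+2E .$$
Consequently,
$$v_h\le(\hat v+D+U)+2E\le3\sigma^2,\qquad \hat v+D+U\le v_h+2D+21G .$$
Finally, $nE\le3nG$ and $b^2\le b/\sqrt\lambda$. Each entry of (4.2) is therefore at most $\sigma_{\min}^2+v_h+21n\mathcal Hg+Ab$. ∎

### C.3 Proof of Lemma B.3

Let $X_k=H^{-1}\sum_hb_{h,k}^2/\sigma_{h,k}^2\in[0,1]$. Applying (3.3) to both feature maps gives $\sum_kX_k\le4\kappa$. Let $\mathbb E_k$ condition on the history through $s_{1,k}$. The functions $b_h^k$ and $\sigma_h^k$ are known at that time, so $\mathcal T[b^2/\sigma^2]=H\sum_k\mathbb E_kX_k$.

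Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. Hence $\exp\big(\sum_k(\frac12\mathbb E_kX_k-X_k)\big)$ has mean at most 1. By Markov's inequality, $\sum_k\mathbb E_kX_k\le8\kappa+2\log(1/\delta)$ with probability at least $1-\delta$. ∎

### C.4 Proof of Lemma B.4

Run a fixed deterministic policy $\pi$ from $s_1$. Let $\Delta_h=V_h^*(s_h)-Q_h^*(s_h,a_h)\ge0$ and $\Delta=\sum_h\Delta_h$. Telescoping gives
$$\sum_h\big(R_h+V_{h+1}^*(s_{h+1})-Q_h^*(s_h,a_h)\big)=R_\pi+\Delta-V_1^*(s_1).$$
By Assumption 2.1, the summands on the left are martingale differences with conditional variances $v_h(s_h,a_h)$. Therefore
$$\sum_h\mathbb E\,v_h(s_h,a_h)=\operatorname{Var}(R_\pi+\Delta)\le2\mathcal V^2+2\,\mathbb E\Delta^2 .$$
The same telescoping from stage $h$ shows that $\mathbb E[\sum_{i\ge h}\Delta_i\mid s_h]=(V_h^*-V_h^\pi)(s_h)\le\mathcal H$. Since $\Delta_h$ is a function of $s_h$,
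$$\mathbb E\Delta^2\le2\,\mathbb E\sum_h\Delta_h\sum_{i\ge h}\Delta_i\le2\mathcal H\,\mathbb E\Delta=2\mathcal H\,(V_1^*-V_1^\pi)(s_1).$$
Summing over the pairs $(\pi_k,s_{1,k})$ gives $\mathcal T[v]\le2K\mathcal V^2+4\mathcal H\,\mathrm{Reg}(K)$. The lemma follows because $K\mathcal G^*=\min\{\mathcal T[v],K\mathcal V^2\}$. ∎

## D Auxiliary Lemma

The following facts are standard (Abbasi-Yadkori et al., 2011).

**Lemma D.1.** *(a) In the notation of Section 3.1, $q_t^2=w_t^2/(1+w_t^2)$ and $\sum_{t\le T}q_t^2\le\log\det(\mathbf H_T/\lambda)\le\kappa$.*

*(b) If $\mathbf H\succeq\mathbf H'\succ0$ and $\det\mathbf H\le2\det\mathbf H'$, then $\mathbf H'^{-1}\preceq2\mathbf H^{-1}$.*

*Proof.* (a) The rank-one determinant formula gives $1-q_t^2=\det\mathbf H_{t-1}/\det\mathbf H_t=1/(1+w_t^2)$. Sum the inequality $q_t^2\le-\log(1-q_t^2)$ over $t$. Then apply the arithmetic–geometric mean inequality to the eigenvalues of $\mathbf H_T$, whose trace is at most $d\lambda+TL^2/\sigma_{\min}^2$.

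(b) The eigenvalues of $\mathbf H'^{-1/2}\mathbf H\mathbf H'^{-1/2}$ are at least 1 and have product at most 2. Each is therefore at most 2, so $\mathbf H\preceq2\mathbf H'$. Inverting gives the claim. ∎
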